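\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{\bf A Short Proof of a Corrected Noether Theorem\\
for Control Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malinowska and Sidi Ammi stated a Noether theorem for optimal control
problems on time scales, allowing a gauge term and transformations that
depend on the control. We derive their conservation laws, for
differentiable data, from one differentiation of the Hamiltonian. If time
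is not transformed, the law holds along every extremal. If time is
transformed, it holds along the extremals that have a costate for the time
variable, which are the ones treated in the original proof. Its Hamiltonian
form also needs a correction at left-dense, right-scattered points.
Counterexamples show that the published statement, which has neither
restriction, is false.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 49K05, 39A12, 34N05.

\noindent{\bf Keywords:} Noether's theorem, time scales, optimal control,
Hamiltonian.

\section{Introduction}

Noether's theorem \cite{noether} turns a continuous symmetry of a
variational problem into a first integral. When the symmetry moves time,
two methods of proof are common. The first makes time an additional state
and applies the fixed-time theorem to the enlarged problem \cite{jost}. The
second differentiates the invariance conditions with respect to the
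parameter \cite{rund}. Torres \cite{torresQ} used the second method for
continuous-time control problems with a gauge term. His argument ends by
invoking the equation $dH/dt=\partial H/\partial t$. The defect in that
equation appears as a separate term in the Hamiltonian identity of
Dorodnitsyn and Kozlov \cite{DK}. For Lipschitz extremals of the calculus
of variations, the corresponding DuBois-Reymond condition has to be added
as a hypothesis \cite{torresP}.

On time scales, Bartosiewicz and Torres \cite{BT} applied the first method
to the calculus of variations, and Malinowska and Sidi Ammi \cite{MS}
applied it to optimal control. However, an extremal of the given problem
need not give an extremal of the enlarged one. Anerot, Cresson and Pierret
\cite{ACP} pointed this out in the variational case. Using an extended
Lagrangian and a nabla differentiable forward jump operator, they obtained
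a conservation law with an additional integral term; see also \cite{ACHP}
and the response \cite{torresC}. In optimal control, Bourdin and Tr\'elat
\cite[Example~8]{BoT} had already shown that the maximized Hamiltonian of
an autonomous problem on a time scale need not be constant.

Our subject is the main result of \cite{MS}, their Theorem~4.2. It is
stated for all extremals, and \emph{in that generality it is false}
(Examples~\ref{ex:energy} and~\ref{ex:first}). We therefore do not prove it
as printed. Its statement contains a function $p_k$ that is defined only in
the proof, as the costate of time in the enlarged problem. We prove the
first assertion for every extremal for which this costate exists. For the
same extremals we prove the second assertion, the Hamiltonian form of the
law, with a necessary correction at left-dense, right-scattered points and
without the hypothesis $\rho\circ\sigma=\mathrm{id}$ made in \cite{MS}.
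Under that hypothesis, and if the generator of the time change has no
zeros, we show that the Hamiltonian form holds along no other extremal. The
fixed-time theorem \cite[Theorem~3.4]{MS} is recovered in full.

All of this follows from one identity, Theorem~\ref{thm:identity}. Its
proof adapts the direct method of \cite{torresQ}, with the two invariance
conditions combined into one before differentiating. It needs no enlarged
problem, no transfer of invariance between problems, no earlier fixed-time
theorem, and no regressivity or regularity condition on the time scale.

\section{Preliminaries}

We use the notation of \cite{BP}. Let $\T$ be a time scale, let $a<b$ be
points of $\T$, and put $I=[a,b]\cap\T$. The jump operators $\sigma,\rho$
are those of $I$, so that $\rho(a)=a$ and $\sigma(b)=b$. We write
$\mu(t)=\sigma(t)-t$, $f^\sigma=f\circ\sigma$, $f^\rho=f\circ\rho$ and
$I^\kappa=[a,\rho(b)]\cap\T$. The class $C_{\mathrm{prd}}$ consists of the
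piecewise rd-continuous functions, and $C^1_{\mathrm{prd}}$ of the
continuous functions with delta derivative in $C_{\mathrm{prd}}$.

A property holds \emph{nearly everywhere} (n.e.) if it holds on $I^\kappa$
outside a countable set that contains no right-scattered point. This
convention allows for the corners of trajectories. Let $\D$ be the class of
continuous functions on $I$ that are delta differentiable n.e. It contains
$C^1_{\mathrm{prd}}$. We need the following elementary facts from
\cite[Chapter~1]{BP}.

\begin{description}
\item[(T1)] Where $f$ and $g$ are delta differentiable,
$f^\sigma=f+\mu f^\Delta$ and $(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta$.
If also $gg^\sigma\neq0$, then $f/g$ is delta differentiable there.
\item[(T2)] If $f\in\D$ and $f^\Delta=0$ n.e., then $f$ is constant. If
$f\in C_{\mathrm{prd}}$, then $t\mapsto\int_a^tf(\tau)\Delta\tau$ belongs
to $\D$ and has delta derivative $f$ n.e.
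\item[(T3)] Let $\nu:I\to\R$ be continuous and strictly increasing, and let
$\bar\Delta$ be the delta derivative on the time scale $\nu(I)$. Then
$(w\circ\nu)^\Delta=(w^{\bar\Delta}\circ\nu)\,\nu^\Delta$ wherever the two
derivatives on the right exist.
\end{description}
A map $\nu$ as in (T3) matches the right-scattered points of $I$ with those
of $\nu(I)$, so it preserves the meaning of ``n.e.''

We study the problem
\begin{equation}\label{P}
\int_a^bL(t,x(t),u(t))\Delta t\longrightarrow\min,\qquad
x^\Delta(t)=\varphi(t,x(t),u(t)).
\end{equation}
A pair $x\in C^1_{\mathrm{prd}}(I,\R^n)$,
$u\in C_{\mathrm{prd}}(I^\kappa,\R^m)$ is \emph{admissible} if it satisfies
the dynamic equation n.e. The functions $L$ and $\varphi$ are assumed
differentiable on $\R\times\R^n\times\R^m$. Differentiability in time is
also used in the proof of \cite[Theorem~4.2]{MS}, where time is a state.
The Hamiltonian is
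\[
H(t,x,u,\lambda,\pi)=\lambda L(t,x,u)+\pi\cdot\varphi(t,x,u).
\]
Given $(x,u,\lambda,p)$, the symbols $H,H_t,H_x,H_u$ denote the functions
of $t\in I^\kappa$ obtained by evaluating the Hamiltonian and its ordinary
partial derivatives at $(t,x(t),u(t),\lambda,p^\sigma(t))$.

\begin{definition}[Cf.\ {\cite[Definition~2.5]{MS}}]
An \emph{extremal} of \eqref{P} consists of an admissible pair $(x,u)$, a
constant $\lambda\geq0$ and a function $p\in C^1_{\mathrm{prd}}(I,\R^n)$
such that
\begin{equation}\label{ext}
p^\Delta=-H_x\quad\text{n.e.},\qquad H_u=0\quad\text{on }I^\kappa.
\end{equation}
\end{definition}

The abnormal case $\lambda=0$ is allowed throughout.

\section{Noether's Identity along Arbitrary Extremals}

Let $h_s=(h_s^t,h_s^x)$, $|s|<\varepsilon$, be a family of maps with
$h_0(t,x,u)=(t,x)$, and let $\Phi_s(t,x,u)$ be a real function, the gauge
term. Along an admissible pair put
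\[
(T_s(t),X_s(t))=h_s(t,x(t),u(t)),\qquad F_s(t)=\Phi_s(t,x(t),u(t)),
\]
where $u(b)$ is assigned some value if $b\notin I^\kappa$. The generators
are
\[
(\zeta,\xi,g)=\frac{\partial}{\partial s}(T_s,X_s,F_s)\Big|_{s=0}.
\]
Of the smoothness required in \cite[Section~4]{MS}, we assume only the
following part.
\begin{description}
\item[(R)] The functions $T_s,X_s,F_s$ belong to $C^1_{\mathrm{prd}}$, and
$T_s$ is strictly increasing. The generators exist and belong to $\D$, and
\[
\frac{\partial}{\partial s}(T_s^\Delta,X_s^\Delta,F_s^\Delta)\Big|_{s=0}
=(\zeta^\Delta,\xi^\Delta,g^\Delta)\quad\text{n.e.}
\]
\end{description}
The transformed trajectory is $x_s=X_s\circ T_s^{-1}$. It is defined on the
time scale $T_s(I)$, whose delta derivative we denote by $\bar\Delta$.

\begin{definition}\label{def:inv}
Problem \eqref{P} is \emph{invariant under $h_s$ up to $\Phi_s$} if, for
every admissible pair, (R) holds and there are controls
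$u_s\in C_{\mathrm{prd}}(T_s(I)^\kappa,\R^m)$ with the following
properties. First,
\begin{gather}
\int_{T_s(a)}^{T_s(\beta)}L(\tau,x_s(\tau),u_s(\tau))\bar\Delta\tau
=\int_a^\beta\bigl(L(t,x(t),u(t))+F_s^\Delta(t)\bigr)\Delta t,
\quad\beta\in I,\label{inv1}\\
x_s^{\bar\Delta}(\tau)=\varphi(\tau,x_s(\tau),u_s(\tau))
\quad\text{n.e.}\label{inv2}
\end{gather}
Second, $U_s=u_s\circ T_s$ satisfies $U_0=u$, and
$\eta=\partial U_s/\partial s|_{s=0}$ exists n.e.
\end{definition}

\begin{remark}
This is \cite[Definition~4.1]{MS} without its regressivity condition. The
requirement on $U_s$ is that of \cite[Remark~3.2]{MS}. In \cite{MS} the
transformed state at the new time $t_s=T_s(t)$ is written
$h_s^x(t_s,x(t_s),u(t_s))$. Since $x$ and $u$ are defined only on the
original time scale, we read this as $X_s(t)$, in agreement with the
examples there.
\end{remark}

\begin{theorem}\label{thm:identity}
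Let \eqref{P} be invariant under $h_s$ up to $\Phi_s$. Then, along every
extremal and for every real function $q\in\D$,
\begin{equation}\label{identity}
(q\zeta+p\cdot\xi+\lambda g)^\Delta
=(q^\Delta+H_t)\,\zeta+(q^\sigma+H)\,\zeta^\Delta\quad\text{n.e.}
\end{equation}
\end{theorem}

\begin{proof}
Take the delta derivative of \eqref{inv1} in $\beta$, and that of
$X_s=x_s\circ T_s$ in $t$. By (T2), (T3) and \eqref{inv2}, for each $s$ we
have, n.e.,
\begin{equation}\label{pointwise}
F_s^\Delta=L(T_s,X_s,U_s)\,T_s^\Delta-L(t,x,u),\qquad
X_s^\Delta=\varphi(T_s,X_s,U_s)\,T_s^\Delta.
\end{equation}
Hence
\[
\lambda F_s^\Delta+p^\sigma\cdot X_s^\Delta
=H(T_s,X_s,U_s,\lambda,p^\sigma)\,T_s^\Delta-\lambda L(t,x,u).
\]
Differentiate at $s=0$, where $T_0^\Delta=1$. (Both sides are
differentiable there for nearly every $t$. The derivatives can be computed
along $s=1/j$, so only countably many exceptional sets are involved.) We
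get
\[
\lambda g^\Delta+p^\sigma\cdot\xi^\Delta
=H_t\,\zeta+H_x\cdot\xi+H_u\cdot\eta+H\zeta^\Delta.
\]
By \eqref{ext} and the product rule, this says that
\begin{equation}\label{balance}
(p\cdot\xi+\lambda g)^\Delta=H_t\,\zeta+H\zeta^\Delta.
\end{equation}
Adding $(q\zeta)^\Delta=q^\Delta\zeta+q^\sigma\zeta^\Delta$ gives
\eqref{identity}.
\end{proof}

\begin{corollary}[{\cite[Theorem~3.4]{MS}}]
Let \eqref{P} be invariant under $h_s$ up to $\Phi_s$, with
$h_s^t(t,x,u)=t$. Then $p\cdot\xi+\lambda g$ is constant along every
extremal. Here $L$ and $\varphi$ need only be differentiable in $(x,u)$.
\end{corollary}

\begin{proof}
In this case invariance amounts to \eqref{pointwise} with $T_s(t)=t$, which
is how \cite[Definition~3.1]{MS} defines it. The first argument of $H$ is
not varied in the computation above, so no derivative in time is taken and
the right side of \eqref{balance} is zero. Apply (T2).
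\end{proof}

\begin{remark}\label{rem:balance}
If $T_s^\Delta>0$, then \eqref{pointwise} implies
\eqref{inv1}--\eqref{inv2}, by (T2) and by (T3) applied to $T_s$ and
$T_s^{-1}$. We use this to check invariance in the examples. Note also
that, by \eqref{balance},
\[
p\cdot\xi+\lambda g-\int_a^t\bigl(H_t\,\zeta+H\zeta^\Delta\bigr)\Delta\tau
\]
is constant along every extremal for which the integrand is in
$C_{\mathrm{prd}}$. This is a control counterpart of the law with an
integral term in \cite[Theorem~1]{ACP}.
\end{remark}

\section{Noether's Theorem with a Change of Time}

The right side of \eqref{identity} vanishes when $q$ satisfies two
equations.

\begin{definition}
A \emph{time costate} of an extremal is a function $p_k\in\D$ such that
\begin{equation}\label{costate}
p_k^\Delta=-H_t\quad\text{n.e.},\qquad
p_k^\sigma=-H\quad\text{on }I^\kappa.
\end{equation}
\end{definition}

This is the function $p_k$ of \cite{MS}. Equations \eqref{ext} and
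\eqref{costate} are the four extremality conditions displayed in the proof
of Theorem~4.2 there, at the values $k(t)=t$ and $r(t)=1$ of the additional
state and control. That proof starts from a solution of all four equations.
It does not show that a solution of \eqref{ext} extends to one.

To state the Hamiltonian form of the law, put
\[
N=-H^\rho\zeta+p\cdot\xi+\lambda g,\qquad
I_*=I\setminus\{t\in I:\rho(t)=t<\sigma(t)\}.
\]
Every point of $I_*$ is left-scattered or satisfies $\rho(t)=t=\sigma(t)$,
so $\sigma(\rho(t))=t$ on $I_*$. Also $\sigma(I)\subset I_*$, because
$\sigma(t)$ is left-scattered or is fixed by $\sigma$. For a real interval
$I_*=I$, and for a finite time scale $I_*=I\setminus\{a\}$.

\begin{theorem}\label{thm:main}
Let \eqref{P} be invariant under $h_s$ up to $\Phi_s$, and let
$(x,u,\lambda,p)$ be an extremal.
\begin{itemize}
\item[(a)] If the extremal has a time costate $p_k$, then
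$p_k\zeta+p\cdot\xi+\lambda g$ equals a constant $c$ on $I$.
\item[(b)] In that case $N=c$ on $I_*$, and $N=c-\mu H_t\,\zeta$ on
$I\setminus I_*$. In particular, $N$ is then constant on all of $I$ if
$I_*=I$ or if the problem is autonomous.
\item[(c)] Conversely, suppose that $\rho\circ\sigma=\mathrm{id}$ on
$I^\kappa$ and that $\zeta$ has no zeros in $I$. If $N$ is constant on
$I_*$, then the extremal has a time costate.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $q=p_k$ in \eqref{identity} and apply (T2).

(b) If $t\in I_*$, then $-H^\rho(t)=p_k(\sigma(\rho(t)))=p_k(t)$. Otherwise
$\rho(t)=t$ and $t$ is right-scattered, so
$-H^\rho(t)=p_k^\sigma(t)=p_k(t)-\mu(t)H_t(t)$. Now use (a).

(c) Let $c$ be the value of $N$ on $I_*$, and set
$q=(c-p\cdot\xi-\lambda g)/\zeta\in\D$. Then $q=-H^\rho$ on $I_*$. Since
$\sigma(I)\subset I_*$, we get $q^\sigma=-H\circ\rho\circ\sigma=-H$ on
$I^\kappa$. Thus \eqref{identity} reduces to $0=(q^\Delta+H_t)\zeta$ n.e.,
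and $q$ is a time costate.
\end{proof}

We begin the examples with an application on an arbitrary time scale.

\begin{example}
Let $L=u^2$ and $\varphi=u$. For small $|s|$ put $A(t)=1-st$ and
\[
T_s=\frac tA,\qquad X_s=\frac xA,\qquad U_s=Au+sx,\qquad
F_s=\frac{sx^2}{A}.
\]
The quotient rule gives $T_s^\Delta=1/(AA^\sigma)$,
$X_s^\Delta=U_sT_s^\Delta$ and $u^2+F_s^\Delta=U_s^2T_s^\Delta$. So the
problem is invariant, with $(\zeta,\xi,g)=(t^2,tx,x^2)$. Along an extremal
with $\lambda=1$, the function $p=-2u$ is constant and $H=-u^2$. Hence
$p_k=u^2$ is a time costate, and Theorem~\ref{thm:main} yields the first
integral $u^2t^2-2utx+x^2=(x-tu)^2$.
\end{example}

Theorem~4.2 of \cite{MS} makes two assertions about \emph{every} extremal
of an invariant problem. The first is that $p_k\zeta+p\cdot\xi+\lambda g$
has zero delta derivative. The second is that $N$ is constant if
$\rho\circ\sigma=\mathrm{id}$ on $I^\kappa$. In the three counterexamples
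below, $L$ is a polynomial, $\rho\circ\sigma=\mathrm{id}$ on $I^\kappa$,
and $\varphi=u$, so the regressivity conditions of \cite{MS} hold as well.

\begin{example}[The second assertion fails; cf.\ {\cite[Example~8]{BoT}}]
\label{ex:energy}
Let $I=\{0,1,2,3\}$ and $L=(x^2+u^2)/2$. The problem is invariant with
$T_s=t+s$, $X_s=x$, $U_s=u$ and $F_s=0$, so $N=-H^\rho$. For $\lambda=1$,
conditions \eqref{ext} read $p^\Delta=-x$ and $p^\sigma=-u$. Listing values
in the order of increasing $t$, we have the extremal
\[
x=(0,1,3,8),\qquad u=(1,2,5),\qquad p=(-1,-1,-2,-5).
\]
Along it $H=(x^2-u^2)/2$, and therefore
\[
N(1)=\tfrac12,\qquad N(2)=\tfrac32,\qquad N(3)=8.
\]
This extremal is even the unique minimizer with $x(0)=0$ and $x(3)=8$.
Indeed, the cost is strictly convex in $(x(1),x(2))$, and its partial
derivatives $3x(1)-x(2)$ and $3x(2)-x(1)-8$ vanish at $(1,3)$.
\end{example}

\begin{example}[The first assertion fails for every choice of $p_k$]
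\label{ex:first}
Let $I=\{0,1,2,3\}$ and $L=t^2$. For $|s|<1/4$ put
\begin{gather*}
T_s=t+st(2-t),\qquad X_s=x,\qquad U_s=u/T_s^\Delta,\\
F_s(t)=\sum_{0\leq j<t}\bigl(T_s(j)^2\,T_s^\Delta(j)-j^2\bigr).
\end{gather*}
Then \eqref{pointwise} holds for all admissible pairs, and
\[
\zeta=t(2-t),\qquad\xi=0,\qquad
g(t)=\sum_{0\leq j<t}\bigl(2j\zeta(j)+j^2\zeta^\Delta(j)\bigr).
\]
Any admissible pair is an extremal with $\lambda=1$ and $p=0$. Since
$\zeta(0)=\zeta(2)=0$, the quantity $p_k\zeta+p\,\xi+\lambda g$ equals
$g(0)=0$ at $t=0$ and $g(2)=1$ at $t=2$, whatever function $p_k$ is used.
\end{example}

\begin{example}[The correction in Theorem~\ref{thm:main}(b) is needed]
Let $I=[0,1]\cup\{2\}$ and $L=t+3u^2-2u^3$. The problem is invariant with
$T_s=t+s$, $X_s=x$, $U_s=u$ and $F_s=st$. Take $\lambda=1$, $p=0$,
$x(0)=0$, and the rd-continuous control with $u=0$ on $[0,1)$ and $u(1)=1$.
This is an extremal, with $H_t=1$, $H(t)=t$ on $[0,1)$ and $H(1)=2$. Hence
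$p_k=-t$ is a time costate. Nevertheless $N=t-H^\rho$ equals $0$ on
$I_*=I\setminus\{1\}$, while $N(1)=-1$.
\end{example}

\begin{remark}
Two cases help to interpret \eqref{costate}.
\begin{enumerate}
\item Let $I$ be a real interval and let $u$ be continuous and piecewise
$C^1$. Then $H$ is continuous, and \eqref{ext} gives
\[
\frac{dH}{dt}=H_t+H_x\cdot\varphi+H_u\cdot\dot u+\dot p\cdot\varphi=H_t
\quad\text{n.e.}
\]
So every such extremal has the time costate $-H$, and
Theorem~\ref{thm:main} gives the classical conservation law along it.
\item For an autonomous problem on any time scale, an extremal has a time
costate exactly when $H$ is constant along it. By
Example~\ref{ex:energy}, this does not follow from invariance under time
translations, so it has to be checked for the extremal at hand.
\end{enumerate}
\end{remark}

\end{document}
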